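# Nearly minimax Bernstein–von Mises bounds via balanced conditional posteriors in high-dimensional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint inference on $q$ regression coefficients in the presence of $d\ge n$ controls. The outcome depends on $s_2$ controls, each covariate of interest depends on $s_1$ controls, and the covariates are recorded for $N\ge n$ units, of which $n$ have an outcome. Wu, Narisetty and Yang (2023) bounded the total variation distance between their conditional Bayesian posterior and an oracle normal law by a multiple of $q(s_1+s_2)\log d/\sqrt n$. We add a balancing step to their construction and bound the expected distance to the same law by a multiple of
$$\frac q{\sqrt n}+\sqrt{\frac{qs_1\log d}{N}}+\sqrt{\frac{qs_2\log d}{n}}+\frac{\min(\sqrt q\,s_1,\,s_2)\log d}{\sqrt N}.$$
We assume a well-conditioned i.i.d. sub-Gaussian design, conditionally centered first-stage errors with bounded conditional variance, and Gaussian noise of known variance. The sparsity levels need not be known. For sparsity at most $d^{1/2-\kappa}$ and $q+\log d=o(n)$, we prove a lower bound for all data-dependent distributions. Apart from an additive $O(d^{-\kappa/2})$ term, it matches the upper bound within a factor of order $\sqrt{\log d}$, and within a constant unless $q$ diverges and $s_2$ is close to $\sqrt q\,s_1$. In this range, with $N=n$ and $s_1\asymp s_2\asymp s$, the approximation is attainable if and only if $q=o(\sqrt n)$ and $s\log d=o(\sqrt n)$.

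**MSC2020 subject classifications:** Primary 62J05; secondary 62F15, 62C20.

**Keywords and phrases:** Bernstein–von Mises theorem, growing dimension, minimax lower bound, semi-supervised inference, sparsity.

## 1. Introduction

### 1.1. Problem setting

A study with several treatments and many controls calls for a joint statement of uncertainty about the treatment coefficients. We ask how many coefficients such a statement can cover, and how this number interacts with sparsity. The model is
$$Y_i=X_i^T\theta^*+Z_i^T\eta^*+\varepsilon_i\quad(i\le n),\qquad X_i=\Gamma^{*T}Z_i+\omega_i\quad(i\le N).\tag{1.1}$$
The target is $\theta^*\in\mathbb R^q$. The nuisance vector $\eta^*\in\mathbb R^d$ is $s_2$-sparse, and each column $\gamma_j^*$ of $\Gamma^*\in\mathbb R^{d\times q}$ is $s_1$-sparse. The noise is Gaussian with known variance, which we scale to one. Units $n+1,\dots,N$ are unlabeled, so $N=n$ is the usual supervised problem.

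Let $\omega$ be the $n\times q$ matrix of labeled first-stage errors and let $\omega^+=(\omega^T\omega)^{-1}\omega^T$. An oracle who could remove the controls from both $X$ and $Y$ would report, under a flat prior,
$$U=N\big(\theta^o,(\omega^T\omega)^{-1}\big),\qquad \theta^o=\theta^*+\omega^+\varepsilon .\tag{1.2}$$
Our aim is to approximate $U$ in total variation as accurately as the data allow.

### 1.2. Existing approaches

For one coefficient, debiasing and double selection give normal limits when the sparsity is $o(\sqrt n/\log d)$ (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014; Belloni, Chernozhukov and Hansen, 2014). Cai and Guo (2017) showed that this order cannot be improved in general. Javanmard and Montanari (2018), Bellec and Zhang (2022) and Liu, Wang and Wang (2023) showed that only one of the two nuisance vectors has to be that sparse. Zhang and Bradic (2022) and Chen and Zhang (2023) used unlabeled data to relax the conditions for scalar targets.

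For $q$ coefficients, combining coordinatewise bias bounds costs a factor $\sqrt q$. Mitra and Zhang (2016) point this out and reduce the cost through group sparsity; see also van de Geer and Stucky (2015).

On the Bayesian side, Yang (2019) proved a Bernstein–von Mises theorem for one coordinate. Castillo et al. (2024) treat a growing subset when the design is not too correlated. Chen, Fang and Liu (2025) correct posterior draws and obtain simultaneous bands for $o(n^{1/3})$ coordinates.

Our starting point is the conditional Bayesian posterior of Wu, Narisetty and Yang (2023), abbreviated WNY. It draws $\Gamma$ from a sparse regression of $X$ on $Z$, independently draws $\varphi$ from a sparse regression of $Y$ on $Z$, and then draws $\theta$ from the regression of $Y-Z\varphi$ on $X-Z\Gamma$. Their Theorem 1 bounds its distance to $U$ by
$$Cq(s_1+s_2)\log d/\sqrt n\tag{1.3}$$
plus a negative power of $d$. Their Remark 1 notes that unlabeled data leave this rate unchanged.

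### 1.3. A limitation of independent nuisance draws

The lack of gain from unlabeled data comes from the procedure itself. Take $q=1$, $\theta^*=1$ and standard normal $\omega_i$ independent of $Z_i$. Suppose that $\Gamma^*$ is known, as is a set $S$ of $s\le n/2$ linearly independent controls containing both supports. Put flat priors on $\theta$ and $\varphi_S$, and let $P_S$ project onto the span of $Z_S$.

The draw $Z\varphi$ is symmetric about $P_SY$. Hence the conditional Bayesian posterior of $\theta$ is symmetric about
$$\frac{\omega^T(I-P_S)Y}{\|\omega\|_2^2}=\theta^o-\frac{\omega^TP_S(\omega+\varepsilon)}{\|\omega\|_2^2}.$$
As $s\to\infty$, the shift is $(1+o_P(1))\,s/\sqrt n$ standard deviations of $U$. Thus the approximation fails for $s\gg\sqrt n$, even with perfect knowledge of the first stage.

### 1.4. Our contributions

We keep the residual-on-residual structure of WNY and balance the nuisance draws before using them. Under the random design assumptions of Section 2.3, Theorem 1 bounds the expected distance to $U$ by a multiple of
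$$\delta=\frac q{\sqrt n}+\sqrt{\frac{qs_1\log d}{N}}+\sqrt{\frac{qs_2\log d}{n}}+\frac{t\log d}{\sqrt N},\qquad t=(\sqrt q\,s_1)\wedge s_2 .\tag{1.4}$$
For $N=n$ this gives
$$\delta\lesssim\frac{q+(s_1+s_2)\log d}{\sqrt n},$$
so the product of dimension and sparsity in (1.3) becomes a sum. The last term of (1.4) is the confounding bias. It grows like $\sqrt q$ until $q$ reaches $(s_2/s_1)^2$ and then stops growing. It is governed by $N$, whichever nuisance is the sparser.

Theorem 2 shows, for sparsity at most $d^{1/2-\kappa}$, that all four terms are needed by every procedure. The only losses are an additive $O(d^{-\kappa/2})$ and a factor of order at most $\sqrt{\log d}$ in the last term near the transition $s_2=\sqrt q\,s_1$.

Section 2 gives the method and the results, Section 3 the proofs, and Section 4 the remaining questions.

## 2. Methodology and results

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $P_V$ for the projection onto the columns of $V$. Subscripts $I$ and $J$ select rows. Put
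$$\lambda=\sqrt{\frac{\log d}n},\qquad r=\sqrt{\frac{q+s_2\log d}{n}},\qquad h=\Big\lceil\frac q{\log d}\Big\rceil .$$

### 2.1. Methodology

Split the labeled units into three nearly equal sets $I_1,I_2,I_3$. Add a third of the unlabeled units to each, obtaining $J_1,J_2,J_3$. Fix a tuning constant $A$. For each $k$, with indices modulo 3, write $I=I_k$, $J=J_k$, $I'=I_{k+1}$ and $\hat\Sigma=Z_J^TZ_J/|J|$, and carry out three steps.

**Step 1: draw the nuisance parameters.** Draw $\hat\Gamma$ from a posterior based on $(X_i,Z_i)_{i\in J_{k+2}}$. Independently, draw $(\hat\theta,\hat\eta)$ from a posterior for the regression of $Y$ on $(X,Z)$ based on $I_{k+2}$.

**Step 2: balance the outcome draw.** Let $b=(b_\theta,b_\eta)$ minimize
$$F(b)=\lambda\|b_\eta\|_1+\|b\|^2+N^{-1/2}\|Z_J(b_\eta+\hat\Gamma b_\theta)\|_4^2$$
subject to
$$\Big\|\frac1{|I'|}Z_{I'}^T\big\{Y_{I'}-X_{I'}(\hat\theta+b_\theta)-Z_{I'}\hat\eta\big\}-\hat\Sigma b_\eta\Big\|_\infty\le A\lambda.\tag{2.1}$$
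Set $\varphi=\hat\eta+b_\eta+\hat\Gamma(\hat\theta+b_\theta)$.

**Step 3: balance the first-stage draw.** Let $\tilde\Gamma$ minimize $\max_j\|\tilde\gamma_j-\hat\gamma_j\|_1$ subject to the following constraints on $\tilde X_J=X_J-Z_J\tilde\Gamma$:
$$\max_{l,j}\big|(Z_J^T\tilde X_J)_{lj}\big|\le A\sqrt{N\log d},\tag{2.2}$$
$$\max_{|S|=h}\|Z_{J,S}^T\tilde X_J\|\ \vee\ \|(Z_J\hat\Gamma)^T\tilde X_J\|\le A\sqrt{N(q+\log d)},\tag{2.3}$$
$$\sum_{i\in J}\|\tilde X_i\|^4\le ANq^2.\tag{2.4}$$
Here $Z_{J,S}$ consists of the columns of $Z_J$ in $S$. Both programs are convex. Ties in Step 3 are broken by the smallest Frobenius norm. If a program is infeasible, take $b=0$ or $\tilde\Gamma=\hat\Gamma$, respectively.

Now stack the labeled rows of the three folds. Let $y$, $R$ and $\tilde X$ have blocks $Y_I-Z_I\varphi$, $X_I-Z_I\hat\Gamma$ and $\tilde X_I$. Given the draws, sample $\theta$ from
$$\pi(\theta\mid\text{draws},\mathcal D)\propto\exp\Big\{-\tfrac12\|P_{\tilde X}(y-R\theta)\|^2\Big\}\,\pi_\theta(\theta),\tag{2.5}$$
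where $\mathcal D$ denotes the data. The *balanced conditional posterior* $\Pi(\cdot\mid\mathcal D)$ is the average of the normalized law (2.5) over the draws. If $\tilde X^TR$ or $\omega^T\omega$ is singular, we replace (2.5) or $U$, respectively, by $N(0,I_q)$.

Several ingredients are borrowed. Cross-fitting follows Chernozhukov et al. (2018). Post-processing of posterior draws appears in Yiu et al. (2025) and Chen, Fang and Liu (2025). Matching a moment from an auxiliary sample, as in (2.1), follows Wang and Shah (2024) and Chen and Zhang (2023). Pairing it with an $\ell_1$ projection of the first stage is the double calibration of Liu, Wang and Wang (2023). The operator norm constraint (2.3) and the fourth-moment controls are what produce the dependence on $q$ and $N$ in (1.4).

### 2.2. Comparison with the original conditional posterior

The following outline is made precise in Section 3. Within a fold, $y-R\theta^*=\varepsilon-Ze$ for a small vector $e$, so the bias is driven by $\tilde X_I^TZ_Ie$. Steps 2 and 3 treat the labeled and unlabeled units of $J$ alike. Up to sampling error, the bias is therefore $|I|/|J|$ times $\tilde X_J^TZ_Je$. This is how $N$ enters.

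That vector can be bounded in two ways. Constraint (2.3) controls all $q$ coordinates at once and gives the factor $s_2$. Constraint (2.1) controls each coordinate through the sparsity of one column of $\Gamma^*$ and gives the factor $\sqrt q\,s_1$. Both bounds hold for the same procedure.

### 2.3. Theoretical results

Throughout, $3\le n\le N$, $1\le q\le n\le d$ and $1\le s_1,s_2\le d$.

**Assumption 1.** *The pairs $(Z_i,\omega_i)$ are i.i.d., and $\varepsilon\sim N(0,I_n)$ is independent of them. For some $K\ge2$:*

*(a) $E[Z_i\omega_i^T]=0$ and $\|\Gamma^*\|\le K$. Every unit-norm linear combination of $Z_i$, or of $\omega_i$, has sub-Gaussian norm at most $K$ and second moment at least $1/K$.*

*(b) $E[\omega_i\mid Z_i]=0$ and $E[\|\omega_i\|^2\mid Z_i]\le Kq$.*

**Assumption 2.** *Each column of $\Gamma^*$ has at most $s_1$ nonzero entries, and $\eta^*$ has at most $s_2$.*

The supports may be unrelated. The sizes of $\theta^*$ and $\eta^*$ are unrestricted, and the covariance of $Z_i$ is unknown and need not be sparse.

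**Assumption 3.** *In each fold, with probability at least $1-\rho$ over the data and the draws,*
$$\max_j\|\hat\gamma_j-\gamma_j^*\|_1\le Ms_1\sqrt{\frac{\log d}N},\qquad \max_j\|\hat\gamma_j-\gamma_j^*\|\le M\sqrt{\frac{s_1\log d}N},$$
$$\|\hat\theta-\theta^*\|+\|\hat\eta-\eta^*\|\le Mr,\qquad \lambda\|\hat\eta-\eta^*\|_1\le Mr^2 .$$

**Theorem 1** (Normal approximation). *Let Assumptions 1–3 hold, and let $\log\pi_\theta$ be $L$-Lipschitz, so that $L=0$ is the flat prior. There is $A_0=A_0(K)$ such that, for $A\ge A_0$,*
$$E\,\|\Pi(\cdot\mid\mathcal D)-U\|_{TV}\le C\Big(\delta+\frac L{\sqrt n}+\rho\Big),$$
*where $C$ depends only on $K$, $M$ and $A$. Without Assumption 1(b), the same bound holds with $t$ replaced by $s_2$ in (1.4).*

**Corollary 1.** *Under the conditions of Theorem 1, for every $a\ne0$ and $\alpha\in(0,1)$, the equal-tailed $(1-\alpha)$ credible interval for $a^T\theta$ has coverage within $C(\delta+L/\sqrt n+\rho)^{1/2}$ of $1-\alpha$.*

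Assumption 3 can be met without knowing $s_1$ or $s_2$. We use a complexity prior of the kind studied by Castillo, Schmidt-Hieber and van der Vaart (2015) and Martin, Mess and Walker (2017). Treat the outcome regression and the $q$ first-stage regressions separately, each with a working $N(0,1)$ error. Put $W_S=(X,Z_S)$ for the former and $W_S=Z_S$ for the latter. For a regression with $m$ rows, use the improper prior
$$d^{-B|S|}\,\det\{W_S^TW_S/(2\pi)\}^{1/2}\,\mathrm d\beta_S,\qquad 1\le|S|\le\bar s=1\vee\lfloor c_*m/\log d\rfloor,\tag{2.6}$$
where $\beta_S$ is the coefficient vector of $W_S$. If every $W_S$ is rank deficient, set the draw to zero.

**Proposition 1.** *Let Assumptions 1(a) and 2 hold. There are positive constants $B,c_*,c,M,C$, depending only on $K$, such that the posteriors from (2.6) satisfy Assumption 3 with $\rho\le C/d$ whenever $\delta\le c$.*

Let $\mathcal P$ be the class of models satisfying Assumptions 1 and 2, and define
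$$\mathcal R=\inf_Q\ \sup_{P\in\mathcal P}E_P\|Q(\cdot\mid\mathcal D)-U\|_{TV}.$$
The infimum is over all data-dependent distributions on $\mathbb R^q$. Theorem 1 and Proposition 1 give $\mathcal R\lesssim1\wedge\delta$.

For the converse, put $s=s_1\wedge s_2$ and $g=q\wedge\lfloor s_2/s\rfloor$, so that $t\asymp s(\sqrt q\wedge g)$. Let $\underline\delta$ be (1.4) with $t$ replaced by
$$\underline t=s\Big\{g+\frac q{\log d}\log\Big(1+\frac{g^2\log d}q\Big)\Big\}^{1/2}.$$

**Theorem 2** (Lower bound). *Fix $\kappa\in(0,1/2)$. There are $c,C>0$, depending only on $\kappa$, such that if $s_1\vee s_2\le d^{1/2-\kappa}$ and $q+\log d\le cn$, then*
$$\mathcal R\ge c\,(1\wedge\underline\delta)-Cd^{-\kappa/2}.$$
*The bound already holds over Gaussian designs in which $Z_i\sim N(0,I_d)$.*

**Remark 1.** The inequalities $(x\wedge1)/2\le\log(1+x)\le x$ and $g\le q\le d$ give $t/\sqrt{\log d}\lesssim\underline t\lesssim t$. Moreover, $\underline t\asymp t$ in each of the following cases:

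- $q$ is bounded;
- $s_2\lesssim s_1$, or $s_2\gtrsim qs_1$;
- $s_2\lesssim\sqrt q\,s_1/\sqrt{\log d}$, or $s_2\ge\sqrt q\,s_1d^{\epsilon}$ for a fixed $\epsilon>0$.

Combining the two bounds gives exact thresholds.

**Corollary 2.** *Let $n\to\infty$ with $q+\log d=o(n)$ and $s_1\vee s_2\le d^{1/2-\kappa}$, where $K$ and $\kappa$ are fixed. In each case of Remark 1, $\mathcal R\to0$ if and only if $\delta\to0$. In particular:*

1. *If $N=n$ and $s_1\asymp s_2$, the condition is $q=o(\sqrt n)$ and $s_2\log d=o(\sqrt n)$.*
2. *If $q$ is bounded, the condition is $s_1\log d=o(N)$, $s_2\log d=o(n)$ and $(s_1\wedge s_2)\log d=o(\sqrt N)$.*

### 2.4. Comparison with existing results

The rate $\delta$ is never of larger order than (1.3). To see the gain, let $d$ be polynomial in $n$ and $N=n$. If $s_1=s_2=n^{0.4}$, then (1.3) requires $q=o(n^{0.1}/\log d)$, and a bias bound with a factor $\sqrt q$ would require $q=o(n^{0.2}/\log^2d)$. Theorem 1 allows every $q=o(n^{0.5})$. It also covers $(q,s_1,s_2)=(n^{0.3},n^{0.2},n^{0.6})$, where the outcome model is denser than $\sqrt n$.

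For $q=1$ and $N=n$, the condition on $s_1\wedge s_2$ is known from the work cited in Section 1.2. For $q=1$ and $N>n$, Theorem 3 of Chen and Zhang (2023) gives an efficient normal limit in two cases:

- $s_2\log d=o(\sqrt n)$ and $s_1\log d=o(\sqrt{nN})$;
- $s_2\log d=o(n)$ and $s_1\log d=o(\sqrt N)$.

The product condition of Zhang and Bradic (2022) is $s_1s_2\log^2d=o(N)$. The choice $(N,s_1,s_2)=(n^{1.5},n,n^{0.7})$ meets none of these, yet has $\delta\to0$.

Some earlier results cover ground that ours do not. WNY allow fixed designs, bound the distance with high probability, and give a coverage error linear in their rate. Liu, Wang and Wang (2023) and Chen and Zhang (2023) also treat a fully dense nuisance for a scalar target, without requiring the oracle variance.

## 3. Technical proofs

In Sections 3.1–3.3, implicit constants depend only on $K$, $M$ and $A$. We use two standard facts.

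First, let $(u_i,v_i)\in\mathbb R^{p_1}\times\mathbb R^{p_2}$, $i\le m$, be i.i.d. with bounded sub-Gaussian norms. If $p_1+p_2+x\le m$, then with probability at least $1-2e^{-x}$,
$$\Big\|\frac1m\sum_iu_iv_i^T-E\,u_1v_1^T\Big\|\lesssim\sqrt{\frac{p_1+p_2+x}m}.\tag{3.1}$$
This is Bernstein's inequality applied on $1/4$-nets of the two spheres (Vershynin, 2018, Sections 2.8 and 4.4).

Second, if $I$ is a simple random sample from $J$ and the vectors $a_i$ are fixed, the finite population variance formula gives
$$E\Big\|\sum_{i\in I}a_i-\frac{|I|}{|J|}\sum_{i\in J}a_i\Big\|^2\le\frac{|I|}{|J|}\sum_{i\in J}\|a_i\|^2.\tag{3.2}$$

### 3.1. Proof for Theorem 1

Since total variation is at most one, we may assume that $\delta$ is below a small constant. Then $\sqrt q\,r\le\delta$ and $(q+\log d)/n$ are small. Also $1/n\le\delta$.

**A good event.** Fix a fold. Write
$$\Delta_\theta=\hat\theta-\theta^*,\quad\Delta_\eta=\hat\eta-\eta^*,\quad\hat\Delta=\hat\Gamma-\Gamma^*,\quad\tilde\Delta=\tilde\Gamma-\Gamma^*,\quad\Xi=Z_{I'}^TX_{I'}/|I'|.$$
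Let $\mathcal E_k$ be the event on which:

1. the bounds of Assumption 3 hold;
2. $\Gamma^*$ satisfies (2.2)–(2.4);
3. $b^*=-(\Delta_\theta,\Delta_\eta)$ satisfies (2.1);
4. $\|Z_J(\Delta_\eta+\hat\Gamma\Delta_\theta)\|_4\le CN^{1/4}r$;
5. every row of $\Xi-\hat\Sigma\Gamma^*$ has norm at most $C\sqrt{(q+\log d)/n}$.

We claim that $P(\mathcal E_k^c)\lesssim\rho+1/n$. Condition on draws satisfying item 1. They are independent of the data in $J$ and $I'$, and they satisfy $\|\hat\Gamma\|\le K+1$ and $\|\Delta_\eta\|\le1$.

At $\Gamma^*$ the residual matrix is $\omega_J$. Constraint (2.2) follows from (3.1) with $x=3\log d$ and a union bound. Constraint (2.3) follows with $x=(h+1)\log d\lesssim q+\log d$. Constraint (2.4) and item 4 follow from Chebyshev's inequality, with failure probability $O(1/N)$, because $E\|\omega_i\|^8\lesssim q^4$ and $E(Z_i^Tv)^8\lesssim\|v\|^8$.

At $b^*$, the vector in (2.1) equals
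$$Z_{I'}^T\varepsilon_{I'}/|I'|+\big(\hat\Sigma-Z_{I'}^TZ_{I'}/|I'|\big)\Delta_\eta .$$
Applying (3.1) to each coordinate with $x=2\log d$ gives item 3. Applying it to each row gives item 5, since $E\,\Xi=E\,\hat\Sigma\Gamma^*$. The required size of $A$ depends only on $K$. This proves the claim.

**Consequences of balancing.** Work on $\mathcal E_k$, and put
$$u_\theta=\Delta_\theta+b_\theta,\quad u_\eta=\Delta_\eta+b_\eta,\quad e=u_\eta+\hat\Gamma u_\theta,\quad v=u_\eta+\Gamma^*u_\theta .$$
Since $F(b)\le F(b^*)\lesssim r^2$,
$$\|u_\theta\|+\|u_\eta\|\lesssim r,\qquad\lambda\|u_\eta\|_1\lesssim r^2,\qquad\|Z_Je\|_4\lesssim N^{1/4}r,\qquad\|Z_Je\|\lesssim\sqrt N\,r.\tag{3.3}$$
The last bound follows from the third by Hölder's inequality.

Both $b$ and $b^*$ satisfy (2.1), so $\|\Xi u_\theta+\hat\Sigma u_\eta\|_\infty\le2A\lambda$. Item 5 and $\sqrt q\,r\le1$ then give
$$\|\hat\Sigma v\|_\infty\lesssim\lambda+r\sqrt{(q+\log d)/n}\lesssim\lambda.\tag{3.4}$$

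Feasibility of $\Gamma^*$ gives $\max_j\|\tilde\Delta_j\|_1\le2\max_j\|\hat\Delta_j\|_1$. Also $Z_J\tilde\Delta=\omega_J-\tilde X_J$, so (2.2) yields $\|Z_J\tilde\Delta_j\|^2\le2A\sqrt{N\log d}\,\|\tilde\Delta_j\|_1$. Hence
$$\max_j\|\tilde\Delta_j\|_1\lesssim s_1\sqrt{\log d/N},\qquad\|Z_J\tilde\Delta\|_F^2\lesssim qs_1\log d.\tag{3.5}$$

**First bound for the bias.** We use the block decomposition of Candès and Tao (2007). Sort the coordinates of $u_\eta$ by decreasing magnitude and cut them into blocks of size $h$. Each block after the first has Euclidean norm at most $h^{-1/2}$ times the $\ell_1$ norm of its predecessor. The Euclidean norms of the blocks thus sum to at most $\|u_\eta\|+\|u_\eta\|_1/\sqrt h$. By (2.3), (3.3) and $(q+\log d)/h\le2\log d$,
$$\|\tilde X_J^TZ_Je\|\lesssim\sqrt{N(q+\log d)}\,r+\sqrt{N\log d}\;r^2/\lambda\lesssim\sqrt{Nn}\,r^2.$$
Therefore, on $\mathcal E_k$,
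$$\frac{\sqrt n}N\|\tilde X_J^TZ_Je\|\lesssim\frac{q+s_2\log d}{\sqrt N}.\tag{3.6}$$

**Second bound for the bias.** This is the only use of Assumption 1(b). Since $e=v+\hat\Delta u_\theta$,
$$\tilde X_J^TZ_Je=\omega_J^TZ_Je-|J|\,\tilde\Delta^T\hat\Sigma v-(Z_J\tilde\Delta)^TZ_J\hat\Delta u_\theta .$$
The vector $e$ is a function of $Z_J$, the other two folds and the draws for this fold. Given these, the $\omega_i$, $i\in J$, are independent and centered. The first term therefore has conditional mean square at most $Kq\|Z_Je\|^2$. The event $\{\|Z_Je\|\le C\sqrt Nr\}$ is measurable under this conditioning and contains $\mathcal E_k$. So the expected norm of the first term on $\mathcal E_k$ is $O(\sqrt{qN}\,r)$.

By (3.4) and (3.5), each of the $q$ coordinates of the second term is $O(s_1\log d\sqrt{N/n})$.

For the third term, independence of $\hat\Delta$ and $Z_J$ gives $E[1_{\mathcal E_k}\|Z_J\hat\Delta\|_F^2]\lesssim qs_1\log d$. By (3.3) and (3.5), its expected norm on $\mathcal E_k$ is $O(rqs_1\log d)$.

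Adding the three terms and using $\sqrt q\,r\le1$ and $n\le N$, we get
$$\frac{\sqrt n}NE\big[1_{\mathcal E_k}\|\tilde X_J^TZ_Je\|\big]\lesssim\sqrt q\,r+\frac{\sqrt q\,s_1\log d}{\sqrt N}.\tag{3.7}$$

**Passing to the labeled units.** Condition on the other two folds, on the draws for this fold, and on the unordered collection $\{(X_i,Z_i):i\in J\}$. This determines $\mathcal E_k$, $e$ and $\tilde\Gamma$. By exchangeability, the labeled rows are then a simple random sample from the collection.

Apply (3.2) with $a_i=\tilde X_i(Z_i^Te)$. Cauchy–Schwarz, (2.4) and (3.3) give $\sum_{i\in J}\|a_i\|^2\lesssim Nqr^2$ on $\mathcal E_k$. Taking the better of (3.6) and (3.7),
$$n^{-1/2}E\big[1_{\mathcal E_k}\|\tilde X_I^TZ_Ie\|\big]\lesssim\sqrt q\,r+\frac{t\log d}{\sqrt N}\lesssim\delta.\tag{3.8}$$
Without Assumption 1(b), we use (3.6) alone and obtain $s_2$ in place of $t$.

The same conditioning with (3.5), and the independence of $\hat\Delta$ and $Z_I$, give
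$$E\big[1_{\mathcal E_k}(\|Z_I\tilde\Delta\|_F^2+\|Z_I\hat\Delta\|_F^2)\big]\lesssim\frac nN\,qs_1\log d\le n\delta^2.\tag{3.9}$$

**Comparing the normal laws.** Let $\mathcal E$ be the intersection of $\mathcal E_1,\mathcal E_2,\mathcal E_3$, and put $D=\|\tilde X-\omega\|_F+\|R-\omega\|_F$. By (3.9), $E[1_{\mathcal E}D]\lesssim\sqrt n\,\delta$.

Let $\mathcal G$ be the event that all singular values of $\omega$ lie in $[c\sqrt n,C\sqrt n]$ and $D\le c'\sqrt n$, with $c'$ small. By (3.1) and Markov's inequality, $P(\mathcal G^c)\lesssim\delta+\rho$. Moreover,
$$E[1_{\mathcal G}D]\le E[1_{\mathcal E}D]+c'\sqrt n\,P(\mathcal E^c)\lesssim\sqrt n(\delta+\rho).\tag{3.10}$$

On $\mathcal G$, the matrix $G=\tilde X^TR$ satisfies $\|G-\omega^T\omega\|_F\lesssim\sqrt nD$, and hence $\|G^{-1}\|\lesssim1/n$. With $\Lambda=G^{-1}\tilde X^T$,
$$\Lambda-\omega^+=G^{-1}(\tilde X-\omega)^T+G^{-1}(\omega^T\omega-G)\omega^+.\tag{3.11}$$
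It follows that $\|\Lambda-\omega^+\|_F\lesssim D/n$ and $n\|\Lambda\Lambda^T-(\omega^T\omega)^{-1}\|_F\lesssim D/\sqrt n$.

Let $w$ stack the three vectors $Z_Ie$. Substituting the definition of $\varphi$ gives $y=R\theta^*+\varepsilon-w$. Under the flat prior, (2.5) is therefore
$$Q_0=N\big(\theta^*+\Lambda\varepsilon-G^{-1}\tilde X^Tw,\ \Lambda\Lambda^T\big).$$
Pinsker's inequality and the Kullback–Leibler formula for normal laws give, on $\mathcal G$,
$$\|Q_0-U\|_{TV}\lesssim\sqrt n\,\|(\Lambda-\omega^+)\varepsilon\|+\frac{\|\tilde X^Tw\|}{\sqrt n}+\frac D{\sqrt n}.$$

The objects $\Lambda$, $D$ and $\mathcal G$ depend only on the covariates and the first-stage draws, which are independent of $\varepsilon$. So the first term has conditional mean $O(D/\sqrt n)$ on $\mathcal G$. Using (3.8), (3.10) and the bound one outside $\mathcal E\cap\mathcal G$, we obtain $E\|Q_0-U\|_{TV}\lesssim\delta+\rho$.

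For a general prior, (2.5) is $Q_1\propto\pi_\theta Q_0$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) gives, on $\mathcal G$,
$$\mathrm{KL}(Q_1\|Q_0)\le\tfrac12\|\Lambda\Lambda^T\|\int\|\nabla\log\pi_\theta\|^2\,\mathrm dQ_1\lesssim L^2/n.$$
This adds $O(L/\sqrt n)$ to the distance. Convexity of total variation lets us average over the draws, which completes the proof. ∎

### 3.2. Proof for Corollary 1

Put $\epsilon_n=\delta+L/\sqrt n+\rho$, which we may assume to be small. Let $V$ and $V_0$ be the masses that $\Pi$ and $U$ give to $\{a^T\theta\le a^T\theta^*\}$. Since $\Pi$ has a positive density, the interval covers exactly when $V\in[\alpha/2,1-\alpha/2]$.

The matrix $\omega$ has full rank with probability $1-O(1/n)$. Given such a design, $V_0$ is uniform on $(0,1)$. By Theorem 1 and Markov's inequality, $P(|V-V_0|>\sqrt{\epsilon_n})\lesssim\sqrt{\epsilon_n}$. The claim follows. ∎

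### 3.3. Proof for Proposition 1

Consider one regression, with response $\mu+\xi$ and $m$ rows. Here $(\xi,q_0,s_0)$ is $(\varepsilon,q,s_2)$ for the outcome. For a first stage, $\xi$ is the corresponding column of errors, $q_0=0$ and $s_0=s_1$. Let $S^*$ be a set of size $s_0$ containing the support, and put $\mathcal K=q_0+s_0\log d$. For small $\delta$ we have $s_0\le\bar s$.

The second moment matrix of $(X_i,Z_i)$ has eigenvalues bounded below, because
$$E(a^TX_i+v^TZ_i)^2\ge(\|a\|^2+\|\Gamma^*a+v\|^2)/K.$$
Apply (3.1) with $x=4|S|\log d$, and take $c_*$ and $\delta$ small. With probability $1-O(d^{-2})$, for all $1\le|S|\le2\bar s$,
$$W_S^TW_S\succeq cmI,\qquad\|P_{W_S}\xi\|^2\lesssim q_0+|S|\log d.\tag{3.12}$$

The posterior weight of $S$ is proportional to $d^{-B|S|}e^{-\mathrm{RSS}_S/2}$, where $\mathrm{RSS}_S$ is the residual sum of squares. Put $a_S=\|(I-P_{W_S})\mu\|$. The vector $(I-P_{W_S})\mu$ lies in the span of $W_{S\cup S^*}$. Expanding the square gives
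$$\mathrm{RSS}_S\ge\|\xi\|^2+a_S^2/2-3\|P_{W_{S\cup S^*}}\xi\|^2,\qquad\mathrm{RSS}_{S^*}\le\|\xi\|^2.$$
For large $B$, the posterior probability of $S$ is therefore at most
$$d^{-2|S|}\exp\{-a_S^2/4-|S|\log d+C\mathcal K\}.$$
Since $\sum_Sd^{-2|S|}$ is bounded, $a_S^2+|S|\log d\lesssim\mathcal K$ outside a set of posterior mass $O(d^{-2})$.

Given such an $S$, the drawn fitted vector is $P_{W_S}(\mu+\xi)$ plus a standard normal vector in a space of dimension $q_0+|S|$. Its squared distance from $\mu$ is $O(\mathcal K)$ with probability $1-O(d^{-2})$. By (3.12), the coefficient error has Euclidean norm $O(\sqrt{\mathcal K/m})$.

The part of this error belonging to $Z$ has $O(\mathcal K/\log d)$ nonzero entries, so its $\ell_1$ norm is $O(\mathcal K/\sqrt{m\log d})$. These are the bounds in Assumption 3. A union bound over the $q+1$ regressions gives $\rho\lesssim1/d$. ∎

### 3.4. Proof for Theorem 2

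We bound $\mathcal R$ below by each of the four terms in turn. All models are Gaussian with $Z_i\sim N(0,I_d)$. Taking $c$ small makes $n$ and $d$ as large as needed. For any centered Gaussian vector $V$, the Paley–Zygmund inequality gives
$$P\big(\|V\|^2\ge\tfrac12E\|V\|^2\big)\ge1/12.\tag{3.13}$$

For the first three terms, take $\omega_i\sim N(0,I_q)$ independent of $Z_i$, and put a prior on the parameters. Draw a second parameter from the posterior, independently of the first given the data, and mark the corresponding objects with primes. Each parameter has the same joint law with the data, so $2\mathcal R\ge E\|U-U'\|_{TV}$.

Let $\mathcal A$ be the event that $\omega$ and $\omega'$ have all singular values in $[\sqrt n/2,2\sqrt n]$. Its complement has exponentially small probability. Testing with the half-space that bisects the two means gives
$$\mathcal R\gtrsim E\big[1_{\mathcal A}\,(1\wedge\sqrt n\|\theta^o-\theta^{o\prime}\|)\big].\tag{3.14}$$

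**The term $q/\sqrt n$.** Take $\Gamma^*=(I_q,0)^T$, $\eta^*=0$ and $\theta^*\sim N(0,I_q/n)$. Let $Z_0$ consist of the labeled rows and first $q$ columns of $Z$, so that the labeled design is $X=Z_0+\omega$. Then $\theta^o=\omega^+Y-\omega^+Z_0\theta^*$, and the posterior covariance of $\theta^*$ is $(X^TX+nI)^{-1}$.

Given the data, $\theta^o-\theta^{o\prime}$ is thus centered Gaussian. Its mean square is at least a multiple of $\|\omega^+Z_0\|_F^2/n$ whenever $\|X\|\le4\sqrt n$, which fails with exponentially small probability.

Given $\omega$, (3.13) yields $\|\omega^+Z_0\|_F^2\ge q\|\omega^+\|_F^2/2$ with probability at least $1/12$. On $\mathcal A$ this is at least $q^2/(8n)$. A second use of (3.13), together with (3.14), gives $\mathcal R\gtrsim1\wedge(q/\sqrt n)$.

For the next two terms we need a lemma.

**Lemma 1.** *Let $W=ZB+E$ have $m\ge n$ rows and $q'$ columns, where $Z$ and $E$ have independent standard normal entries. Let $1\le s'\le\sqrt d$ and $\log d\le cn$. There is a prior on matrices $B$ with $s'$-sparse columns and $\|B\|_F\le1$ such that, with probability at least $1/3$, a posterior draw $B'$ satisfies*
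$$\sum_{i\le n}\|(B-B')^TZ_i\|^2\gtrsim n\Big(1\wedge\frac{q's'\log d}m\Big).$$

*Proof.* In each column take $s'$ disjoint blocks of $d_0=\lfloor d/s'\rfloor$ positions. Keep $T=q's'\wedge\lfloor m/(400\log d)\rfloor$ of the blocks. In each, place one entry equal to $a=\sqrt{\log d/(10m)}$.

A greedy packing gives at least $(\sqrt{d_0}/2)^T\ge d^{T/5}$ such matrices, any two of which differ in at least $T/2$ blocks. Use the uniform prior on them. The mutual information between $B$ and the data is at most $mTa^2/2=T\log d/20$, so Fano's inequality gives $P(B'\ne B)\ge1/2$. On that event $\|B-B'\|_F^2\ge Ta^2$.

For a fixed difference $\Delta$, call row $i$ good if $\|\Delta^TZ_i\|^2\ge\|\Delta\|_F^2/2$. By (3.13) and Chernoff's bound, at least $m/24$ rows are good except with probability $e^{-m/96}$. There are at most $d^{2T}\le e^{m/200}$ differences, so with high probability this holds for all of them.

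The joint law of the rows and $(B,B')$ is invariant under row permutations. Given $(B,B')$ and the unordered rows, the first $n$ rows are a simple random sample. By Chebyshev's inequality, they include at least $n/48$ good rows except with probability $O(1/n)$. This proves the lemma. ∎

**The term $\sqrt{qs_1\log d/N}$.** Take $\theta^*=0$ and $\eta^*=0$, and apply Lemma 1 to $\Gamma^*$ with $(m,q',s')=(N,q,s_1)$. Here $Y$ is standard normal and independent of the design and both parameters, and
$$\theta^o-\theta^{o\prime}=(\omega^+-\omega'^+)Y.$$
By the identity used in (3.11), the pseudoinverse is Lipschitz in Frobenius norm on full-rank matrices with singular values in $[1/2,2]$. Applying this to $\sqrt n\,\omega^+$ and $\sqrt n\,\omega'^+$ gives, on $\mathcal A$,
$$\|\omega^+-\omega'^+\|_F\gtrsim\|\omega-\omega'\|_F/n.$$
Lemma 1, (3.13) and (3.14) yield $\mathcal R\gtrsim1\wedge\sqrt{qs_1\log d/N}$.

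**The term $\sqrt{qs_2\log d/n}$.** Take $\theta^*=0$ and $\Gamma^*=0$, and apply Lemma 1 to $\eta^*$ with $(m,q',s')=(n,1,s_2)$. The labeled vector $z=Z(\eta^*-\eta^{*\prime})$ is independent of $\omega=\omega'$. Given $z$, the vector $\omega^Tz$ is $N(0,\|z\|^2I_q)$. On $\mathcal A$,
$$\|\theta^o-\theta^{o\prime}\|=\|\omega^+z\|\ge\|\omega^Tz\|/(4n).$$
Lemma 1, (3.13) and (3.14) yield $\mathcal R\gtrsim1\wedge\sqrt{qs_2\log d/n}$.

**The term $\underline t\log d/\sqrt N$.** We may assume that
$$qs_1\log d\le N,\qquad qs_2\log d\le n,\tag{3.15}$$
since otherwise $\mathcal R$ is already bounded below by a constant. We hide confounders among the controls, as Ren et al. (2015) and Cai and Guo (2017) do for one coefficient. Here each confounder is shared by several treatments in a random pattern.

*Construction.* Let $m\ge1$ be an integer with $gm\le q$. Put $p=sg\le s_2$, $c_1=\kappa/8$ and
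$$\ell=\frac{\log d}m\vee\log\Big(1+\frac{g\log d}m\Big),\qquad a^2=\frac{c_1\ell}N,\qquad\zeta^2=\frac{c_1\log d}n.$$
Then $\ell\le2\log d$ and $m\ell\le g\log d$.

Take $p$ disjoint blocks of $\lfloor d/p\rfloor$ controls, and select one control uniformly and independently from each block. Let $f\in\mathbb R^d$ equal $\zeta$ at the selected controls and zero elsewhere.

On the selected rows and the first $gm$ columns, let $\Gamma$ be $a$ times an $s\times m$ array of independent uniform $g\times g$ permutation matrices. Set $\Gamma$ to zero elsewhere. Each active column has $s$ nonzero entries and each active row has $m$. By (3.15), $\|\Gamma\|_F^2\le2c_1$ and $\|f\|^2\le c_1$.

Let $(X_i,Y_i/\tau)$ and $Z_i$ be jointly Gaussian, each standard normal, with $\mathrm{Cov}\{Z_i,(X_i,Y_i/\tau)\}=B=(\Gamma,f)$. Put
$$\Omega=(I-\Gamma^T\Gamma)^{-1},\qquad\nu=\|f\|^2+f^T\Gamma\Omega\Gamma^Tf,\qquad\tau^2=1/(1-\nu).$$
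Gaussian conditioning shows that (1.1) holds with unit noise variance and
$$\Gamma^*=\Gamma,\qquad\theta^*=-\tau\Omega\Gamma^Tf,\qquad\eta^*=\tau f-\Gamma\theta^*.$$
The vector $\eta^*$ is supported on the $p$ selected controls, so the model belongs to $\mathcal P$.

Let $\mathbf 1$ be the indicator of the first $gm$ columns. We have $\Gamma^Tf=sa\zeta\mathbf 1$ and $\Gamma^T\Gamma\mathbf 1=sma^2\mathbf 1$. Hence $\nu$, $\tau$ and $\theta^*=:\theta_1$ are nonrandom, and
$$\sqrt n\,\|\theta_1\|\ge c_1s\sqrt{gm\ell\log d/N}.\tag{3.16}$$
Let $\mathbb P_1$ be the resulting mixture law of the data.

Define $\mathbb P_0$ in the same way, with the same $\tau$, but with $\Gamma=0$ and $\zeta^2$ replaced by $\nu/p\le2\zeta^2$. Its components belong to $\mathcal P$, have unit noise variance and have $\theta^*=0$.

*The mixtures are close.* We compare both with the reference law $\mathbb P_\circ$ given by $B=0$ and the same $\tau$. For one labeled unit, Gaussian integration shows that the product of the likelihood ratios for $B$ and $B'$ has mean $\det(I-B^TB')^{-1}$. For an unlabeled unit the mean is $\det(I-\Gamma^T\Gamma')^{-1}$. With primes now denoting an independent prior draw,
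$$1+\chi^2(\mathbb P_1,\mathbb P_\circ)=E\big[\det(I-B^TB')^{-n}\det(I-\Gamma^T\Gamma')^{-(N-n)}\big].$$

Let $H$ count the controls selected by both draws, and let $V$ count the entries that are nonzero in both $\Gamma$ and $\Gamma'$. Then
$$\operatorname{tr}(\Gamma^T\Gamma')=a^2V,\qquad\operatorname{tr}(B^TB')=a^2V+\zeta^2H,$$
$$\|\Gamma^T\Gamma'\|_F\le Hma^2,\qquad\|B^TB'\|_F\le H(ma^2+\zeta^2).$$
For a square matrix $T$ with $\|T\|\le1/2$, the power series of the logarithm gives $-\log\det(I-T)\le\operatorname{tr}T+\|T\|_F^2$. The logarithm of the integrand is therefore at most
$$Na^2V+n\zeta^2H+2H^2(Nm^2a^4+n\zeta^4)\le c_1\ell V+7c_1H\log d.$$
In the last step we used $H\le p$, $pn\zeta^4\le c_1^2\log d$ and
$$pNm^2a^4=\frac{c_1^2\,p\,(m\ell)^2}N\le\frac{2c_1^2\,s_2\,gm\log^2d}N\le2c_1^2\log d.$$

Next we integrate over the permutations. For a uniform permutation of $g$ points, let $V_0$ count the fixed points in a given set of size $j$. For $x\ge0$,
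$$E(1+x)^{V_0}=\sum_{k\le j}\binom jk\frac{(g-k)!}{g!}x^k\le e^{jx/g}.$$
Multiplying over the independent permutations, and also using $V\le mH$, gives
$$\log E\big[e^{c_1\ell V}\mid\text{selected controls}\big]\le H\min\Big\{c_1m\ell,\ \frac mg(e^{c_1\ell}-1)\Big\}\le c_1H\log d.$$
If $\ell=\log d/m$, the first entry of the minimum gives the last inequality. Otherwise the second does, because $(1+x)^{c_1}-1\le c_1x$.

The variable $H$ is binomial with parameters $p$ and $1/\lfloor d/p\rfloor$. Hence
$$1+\chi^2(\mathbb P_1,\mathbb P_\circ)\le E\,d^{8c_1H}\le\exp(2p^2d^{\kappa-1})\le\exp(2d^{-\kappa}).$$
For $\mathbb P_0$, the logarithm of the integrand is at most $(2c_1+4c_1^2)H\log d$, so the same bound holds. Thus $\|\mathbb P_1-\mathbb P_0\|_{TV}\lesssim d^{-\kappa/2}$.

*The oracle laws are separated.* Let $\mathcal H=\{\theta:\theta_1^T\theta>0\}$. Given the design and the parameters, averaging $U$ over $\varepsilon$ gives $N(\theta^*,2(\omega^T\omega)^{-1})$. So $E\,U(\mathcal H)=1/2$ under every component of $\mathbb P_0$.

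Under a component of $\mathbb P_1$, this normal law always gives $\mathcal H$ mass at least $1/2$, and its covariance is $O(1/n)$ with high probability. Therefore
$$E\,U(\mathcal H)\ge\tfrac12+c\,(1\wedge\sqrt n\|\theta_1\|).$$
For any procedure $Q$, the means of $Q(\mathcal H\mid\mathcal D)$ under the two mixtures differ by at most $\|\mathbb P_1-\mathbb P_0\|_{TV}$. It follows that
$$2\mathcal R\ge c\,(1\wedge\sqrt n\|\theta_1\|)-Cd^{-\kappa/2}.$$

Finally, we choose $m$ in (3.16). The choice $m=1$ gives $gm\ell\ge g\log d$. The choice $m=\lfloor q/g\rfloor$ gives $gm\ell\ge(q/2)\log(1+g^2\log d/q)$. The better of the two yields $\sqrt n\|\theta_1\|\gtrsim\underline t\log d/\sqrt N$. Taking the largest of the four lower bounds proves the theorem. ∎

## 4. Discussion

For the random designs considered here, balancing the nuisance draws turns the product of target dimension and sparsity in the bound of WNY into a sum. It also lets unlabeled covariates reduce the confounding bias. The first three terms of the lower bound concern the particular center $\theta^o$. The proof for the fourth uses only its sampling law, so that obstruction persists for any center with the same conditional distribution.

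Three questions remain open. First, the two bounds can differ by a factor of order $\sqrt{\log d}$ when $q$ diverges and $s_2$ is near $\sqrt q\,s_1$. Second, Theorem 2 does not address sparsity above $d^{1/2-\kappa}$. Third, the guarantees are statistical. Condition (2.3) contains $d+1$ constraints when $q\le\log d$, but $\binom dh+1$ in general, and the prior (2.6) ranges over subsets. We do not know whether a polynomial-time procedure attains (1.4) for large $q$.
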